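\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\sf The critical dimension for iterated Fitzpatrick\\ proximity operators of the logarithmic barrier}
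\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For each $n\geq2$, the Fitzpatrick function of order $n$ of the logarithmic barrier induces a generalized Bregman distance on the positive orthant of $\RR^m$. By a result of Burachik, Dao, and Lindstrom, its left proximity operator, with fixed centre and parameter tending to infinity, minimizes every coercive lower semicontinuous convex function over the orthant. We show that this does not extend to the proximal point iteration, in which the centre is updated. For every $n$, there is a linear program on which the iteration, with suitable geometrically growing parameters, converges to a non-optimal vertex. For coercive convex objectives, we then locate the onset of failure up to an absolute constant factor. With parameters $\gamma_k=q^k$, $q>1$, the least dimension in which the values can miss the infimum lies between $(q^n-q)/(q-1)^2$ and a constant multiple of this number. With arbitrary non-summable parameters, it is of order $n^2$. If the parameters are non-summable and $\gamma_k=o(\gamma_1+\dots+\gamma_k)$, then there is no failure in any dimension.
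\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C25; Secondary 47H05, 65K05, 90C05.

\noindent{\bfseries Keywords:}
counterexample, Fitzpatrick function, generalized Bregman distance, logarithmic barrier, proximal point method, proximity operator.
}

\section{Introduction}

Throughout, $X=\RR^m$, $U=\RR^m_{++}$, and $\Gamma_0(X)$ denotes the proper, lower semicontinuous, convex functions on $X$. Quotients and scalar functions of vectors are taken coordinatewise. An \emph{objective} is a coercive function $\theta\in\Gamma_0(X)$ whose domain meets $U$.

In 1992, Censor and Zenios \cite{CZ92} studied the proximal point iteration
\begin{equation}\label{e:iteration}
x_k=\argmin_{x\in X}\Big\{\theta(x)+\frac1{\gamma_k}\D(x,x_{k-1})\Big\},\qquad k\geq1,
\end{equation}
with a Bregman distance $\D=\D_f$ and parameters $\gamma_k>0$. Set $\tau_k:=\gamma_1+\dots+\gamma_k$. When $f$ is the logarithmic barrier of $U$, the three-point identity of Chen and Teboulle \cite{CT93} gives $\theta(x_k)-\theta(u)\leq\D_f(u,x_0)/\tau_k$ for all $u\in U$. Thus the values tend to $\inf\theta(U)$ as soon as $\tau_k\to+\infty$, and large parameters do no harm.

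Burachik and Mart\'inez-Legaz \cite{BM18} attached a \emph{generalized Bregman distance} (GBD) to each representative function $h$ of a maximally monotone operator; see also \cite{BDL19}. The Bregman distance comes from the choice $h=f\oplus f^*$. Burachik, Dao, and Lindstrom \cite{BDL21} introduced the corresponding envelopes and proximity operators, and they singled out the representatives $h\leq f\oplus f^*$ as well behaved. For such $h$, when $\dom\partial f$ is open and meets the domain of a coercive $\theta\in\Gamma_0(X)$, the left proximal points $s_\gamma$ of any fixed centre in $\dom\partial f$ satisfy
\begin{equation}\label{e:BDL}
\theta(s_\gamma)\to\inf\theta(\dom\partial f)\quad\text{as}\quad\gamma\uparrow+\infty;
\end{equation}
see \cite[Corollary~4.2]{BDL21}. They asked whether GBDs other than Bregman distances lead to useful descent algorithms, and they proposed the Fitzpatrick distances for closer study \cite[Section~5]{BDL21}.

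The first algorithm to try is \eqref{e:iteration}. We determine how far \eqref{e:BDL} extends to it when $f$ is the logarithmic barrier and $h$ is the Fitzpatrick function of order $n\geq2$ from \cite{BBBRW07}. These representatives all satisfy $h\leq f\oplus f^*$, and their distances are
\begin{equation}\label{e:Dn}
\D_n(x,y)=\sum_{i=1}^m\Big(\frac{x_i}{y_i}-n\Big(\frac{x_i}{y_i}\Big)^{1/n}+n-1\Big),\qquad x,y\in U.
\end{equation}
The usual Fitzpatrick function gives $\D_2(x,y)=\sum_i(\sqrt{x_i/y_i}-1)^2$, while $\D_n\uparrow\D_f$ as $n\to+\infty$.

In view of \eqref{e:BDL}, one might expect \eqref{e:iteration} to succeed at least when $\gamma_k\uparrow+\infty$. We show that, for every finite $n$, it need not. For $\gamma_k=q^k$ with $q>1$, the outcome is governed by the number
\begin{equation}\label{e:mu}
\mu(n,q):=\frac{q^n-q}{(q-1)^2}=\frac{q+q^2+\dots+q^{n-1}}{q-1}.
\end{equation}
If $m<\mu(n,q)$, then the values converge to $\inf\theta(U)$ for every objective. If $m\geq C\mu(n,q)$, where $C$ is an absolute constant, then they fail to do so for some Lipschitz objective and some starting point. It also turns out that an order $n$ comparable to $\sqrt m$ is necessary and sufficient for success with all objectives and all non-summable parameters.

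We are not aware of an earlier analysis of \eqref{e:iteration} for the distances \eqref{e:Dn}. Convergence theorems for non-Bregman distances on the orthant are known for kernels homogeneous of degree one or two \cite{IST94,ATB99} and, more generally, under a three-point inequality \cite{AT06}; the distances \eqref{e:Dn} have degree zero. Fitzpatrick functions have been used as losses in \cite{RCDB24}. On the Bregman side, Bolte and Pauwels \cite{BP22} constructed non-convergent Bregman iterates and central paths, and De Marchi, Malitsky, and Taylor \cite{DMT26} obtained a tight $\log k/k$ bound for proximal mirror descent with logarithmic barriers. Those results concern the iterates or the rate, whereas here the limiting value is wrong.

The closest phenomenon occurs for a different scale-invariant method, long-step affine scaling. It solves linear programs for step fractions up to $2/3$ \cite{TM95}, but Mascarenhas \cite{Mas97} showed that it can converge to a non-optimal vertex for the fraction $0.999$. From his example we borrow the idea of an orbit that repeats itself up to scaling and symmetry. We also repeat coordinates in order to reweight the barrier, as in the redundant Klee--Minty cubes of \cite{DNPT06}.

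\subsection*{Outline and contributions}

Section~\ref{s:prelim} derives \eqref{e:Dn} and describes one step of the iteration. Section~\ref{s:conv} gives three sufficient conditions for convergence, with an asymptotic rate (Theorem~\ref{t:conv}). Section~\ref{s:fail} contains the main construction, which matches the dimension bound for all $n$ and $q$ up to an absolute constant (Theorem~\ref{t:fail} and Corollary~\ref{c:critical}). It includes an explicit example for $\D_2$ in dimension $32$. Section~\ref{s:LP} shows that every order fails on some linear program, whose dimension we do not estimate (Theorem~\ref{t:LP}). Section~\ref{s:concl} lists open questions, and Appendix~\ref{s:app} supplies the estimates for an auxiliary periodic function.

\section{Preliminaries}\label{s:prelim}

From here on, $f(x):=-\sum_i\log x_i$ on $U$, $f:=+\infty$ elsewhere, and $S:=\partial f$. We fix an integer $n\geq2$ and put $\alpha:=1/n$.

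\subsection{Fitzpatrick distances of the logarithmic barrier}

A lower semicontinuous convex function on $X\times X$ \emph{represents} $S$ if it majorizes the inner product, with equality exactly on the graph of $S$. The \emph{Fitzpatrick function of order $n$} \cite{BBBRW07} is
\[
F_{S,n}(x,v):=\sup_{z_1,\dots,z_{n-1}\in U}\Big\{\scal{z_1}{v}+\sum_{j=1}^{n-2}\scal{z_{j+1}-z_j}{Sz_j}+\scal{x-z_{n-1}}{Sz_{n-1}}\Big\}.
\]
For $n=2$, this is the function $F_S$ of \cite{Fit88}. Taking all $z_j$ equal gives $F_S\leq F_{S,n}$, and the subgradient inequality gives $F_{S,n}(x,v)\leq f(x)+f^*(v)$. Hence $F_{S,n}$ represents $S$, and \eqref{e:BDL} applies to it.

Its GBD is $\D_n(x,y):=F_{S,n}(x,Sy)-\scal{x}{Sy}$ on $U\times U$, and $+\infty$ elsewhere. The supremum splits over the coordinates. For $m=1$, it gives
\[
\D_n(x,y)=\frac xy+n-1-\inf_{z_1,\dots,z_{n-1}>0}\Big(\frac{z_1}y+\frac{z_2}{z_1}+\dots+\frac x{z_{n-1}}\Big),
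\]
so \eqref{e:Dn} follows from the arithmetic--geometric mean inequality. For $n=2$, the Fitzpatrick function was computed in \cite{BMS06}.

\subsection{The iteration}

For $t>0$, set
\[
b(t):=t^{\alpha-1}-1\quad\text{and}\quad a(t):=tb(t)=t^\alpha-t.
\]
Note that $b>-1$ and $a\leq1$. With any sequence $(x_k)$ of positive vectors, we associate
\begin{equation}\label{e:tpE}
t_k:=\frac{x_k}{x_{k-1}},\qquad
p_k:=\frac{b(t_k)}{x_{k-1}}=\frac{a(t_k)}{x_k},\qquad
E_k:=\scal{p_k}{x_{k-1}-x_k}.
\end{equation}
The number $b(t)/(1+b(t))=1-t^{1-\alpha}$ lies between $0$ and $1-t$. Therefore,
\begin{equation}\label{e:Elower}
E_k=\sum_ib(t_{k,i})(1-t_{k,i})\geq\sum_i\frac{b(t_{k,i})^2}{1+b(t_{k,i})}.
\end{equation}

\begin{lemma}[One step]\label{l:step}
Let $\theta$ be an objective, let $x_{k-1}\in U$, and let $\D=\D_n$. Then \eqref{e:iteration} has exactly one solution. A point $x_k\in U$ is this solution if and only if $p_k/\gamma_k\in\partial\theta(x_k)$.
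\end{lemma}
\begin{proof}
Extend $\D_n(\cdot,x_{k-1})$ continuously to $\RR^m_+$. The function to be minimized is then proper, lower semicontinuous, coercive, and strictly convex, so it has a unique minimizer. The derivative of $t\mapsto t-nt^{1/n}$ is $-b(t)$, which tends to $-\infty$ as $t\downarrow0$. Thus a boundary point of $\RR^m_+$ with finite value can be improved by moving towards a point of $U\cap\dom\theta$. So the minimizer lies in $U$, where Fermat's rule gives the stated condition.
\end{proof}

\begin{definition}
A \emph{run} consists of an objective $\theta$, positive parameters $(\gamma_k)$ with $\tau_k\to+\infty$, and the sequence generated by \eqref{e:iteration} with $\D=\D_n$ from some $x_0\in U\cap\dom\theta$. It \emph{succeeds} if $\theta(x_k)\to\inf\theta(U)$, and it \emph{fails} otherwise.
\end{definition}

\begin{remark}\label{r:mechanism}
With $w_k:=1/x_k$, the definition of $p_k$ reads $w_k^{1-\alpha}w_{k-1}^{\alpha}=w_{k-1}+p_k$. In the Bregman case $\alpha=0$, this relation telescopes. For $\alpha>0$, the geometric mean on the left falls below the arithmetic one. A group of oscillating coordinates can therefore be driven to zero even though every subgradient says that the group should increase. Our examples exploit this effect. The dimension is the price of making the oscillation compatible with the convexity of $\theta$.
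\end{remark}

\section{Sufficient conditions for convergence}\label{s:conv}

Fix a run. By Lemma~\ref{l:step}, $0\leq E_k\leq\gamma_k(\theta(x_{k-1})-\theta(x_k))$. Hence $(x_k)$ is bounded and $\theta(x_k)$ decreases to some $\theta_\infty\in\RR$. With $\Delta_k:=\theta(x_k)-\theta_\infty$, we have
\begin{equation}\label{e:descent}
E_k\leq\gamma_k(\Delta_{k-1}-\Delta_k).
\end{equation}
If $\Delta_k=0$ for some $k$, then $E_{k+1}=0$, so $p_{k+1}=0$ and $x_{k+1}=x_k$ minimizes $\theta$. We may therefore assume in this section that $\Delta_k>0$ for all $k$.

\begin{lemma}[Decay of the values]\label{l:rate}
For all sufficiently large $k$,
\begin{equation}\label{e:rate}
\frac1{\Delta_k}\geq\frac1{\Delta_{k-1}}+\frac{\gamma_k}m.
\end{equation}
Consequently, $\limsup_k\tau_k\Delta_k\leq m$.
\end{lemma}
\begin{proof}
For every large $k$, the sequence has a cluster point $\bar x$ with $\bar x\leq2x_{k-1}$ coordinatewise. Indeed, if infinitely many $k$ violated this, then $x_{k-1}$ would converge along a subsequence of them. Its limit would eventually satisfy the inequality, which is a contradiction.

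Fix such $k$ and $\bar x$, write $t:=t_k$, and set $v_i:=1-\min\{t_i,1/t_i\}^{1-\alpha}\in[0,1[$. Since $\theta(\bar x)\leq\theta_\infty$,
\[
y:=\gamma_k\Delta_k\leq\scal{p_k}{x_k-\bar x}=\sum_ib(t_i)\Big(t_i-\frac{\bar x_i}{x_{k-1,i}}\Big)\leq\sum_iv_i<m.
\]
Here the $i$th term is at most $a(t_i)=t_i^\alpha v_i$ if $t_i\leq1$, and at most $(2-t_i)v_i$ if $t_i>1$. In both cases, $b(t_i)^2/(1+b(t_i))=v_i^2/(1-v_i)$. The function $v\mapsto v^2/(1-v)$ is increasing and convex on $[0,1[$, so \eqref{e:Elower} yields $E_k\geq y^2/(m-y)$. By \eqref{e:descent},
\[
\gamma_k\Delta_{k-1}\geq y+E_k\geq\frac{my}{m-y},
\]
which is \eqref{e:rate}. Summation gives the last assertion.
\end{proof}

\begin{lemma}[Properties of a failing run]\label{l:failing}
Suppose that the run fails. Then there exist $u\in U$ and $\delta,\varepsilon>0$ such that $W_k:=\sum_iu_i/x_{k,i}$ and $H_k:=\D_f(u,x_k)$ satisfy the following for all $k\geq1$:
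\begin{enumerate}
\item\label{i:gamma} $\delta\gamma_k\leq W_{k-1}+m$.
\item\label{i:growth} $W_k\leq(W_{k-1}+3m)(1+E_k)^{1/(n-1)}$.
\item\label{i:short} If $E_k\leq\varepsilon$, then $H_k\leq H_{k-1}-\delta\gamma_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Some point of $U$ has value below $\theta_\infty$. Moving it slightly towards the relative interior of $\dom\theta$, we obtain $u\in U$ in that relative interior with $\theta(u)<\theta_\infty$.

The vector $p_k$ has the same sign pattern as $x_{k-1}-x_k$, which is parallel to the affine hull of $\dom\theta$. For each of the finitely many patterns that occur, choose a positive multiple $v$ of one such difference, so small that $\theta(u+v)<\theta_\infty$. Let $\delta>0$ be smaller than all the numbers $\theta_\infty-\theta(u+v)$ and all the nonzero $|v_i|$. For the vector $v$ with the pattern of $p_k$, we have $\scal{p_k}{v}\geq\delta\|p_k\|_1$ and $\scal{p_k}{u+v-x_k}\leq-\delta\gamma_k$. Thus
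\begin{equation}\label{e:key}
\scal{p_k}{u-x_k}\leq-\delta(\gamma_k+\|p_k\|_1).
\end{equation}

\ref{i:gamma}: Combine \eqref{e:key} with $\scal{p_k}{u}\geq-W_{k-1}$ and $\scal{p_k}{x_k}\leq m$.

\ref{i:growth}: Put $b_i:=b(t_{k,i})$, $\pi_i:=u_i/(x_{k-1,i}W_{k-1})$, and $\eta:=m/W_{k-1}$. Then $\sum_i\pi_i=1$ and, by \eqref{e:key}, $\sum_i\pi_ib_i\leq\eta$. Let $B:=\max\{0,\max_ib_i\}$ and $B':=\max\{0,-\min_ib_i\}<1$. By \eqref{e:Elower},
\[
E_k\geq\frac{B^2}{1+B}+\frac{B'^2}{1-B'}\geq\max\{BB',\,B-1\}.
\]
The bound by $BB'$ holds because either $B'\leq B/(1+B)$ or $B<B'/(1-B')$. From $(b_i-B)(b_i+B')\leq0$, we now get
\[
\sum_i\pi_i(1+b_i)^2\leq1+BB'+(2+B-B')\eta\leq(1+E_k)(1+3\eta).
\]
Since $1/t_{k,i}=(1+b_i)^{n/(n-1)}$, H\"older's inequality gives
\[
\Big(\frac{W_k}{W_{k-1}}\Big)^{n-1}\leq\Big(\sum_i\pi_i(1+b_i)\Big)^{n-2}\sum_i\pi_i(1+b_i)^2\leq(1+3\eta)^{n-1}(1+E_k).
\]

\ref{i:short}: We have
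\[
H_k-H_{k-1}=\sum_i\frac{u_i}{x_{k-1,i}}\Big(\frac1{t_{k,i}}-1\Big)+\sum_i\log t_{k,i}.
\]
For all $t>0$, it holds that $-a(t)=\int_\alpha^1t^\sigma\log t\,d\sigma\geq(1-\alpha)\log t$. Moreover, $(1-\alpha)(1/t-1)/b(t)\to1$ as $t\to1$. By \eqref{e:Elower}, a small value of $E_k$ forces all $t_{k,i}$ to be close to $1$. So there is $\varepsilon>0$ such that $E_k\leq\varepsilon$ implies
\[
(1-\alpha)(H_k-H_{k-1})\leq\scal{p_k}{u}+\delta\|p_k\|_1-\scal{p_k}{x_k}\leq-\delta\gamma_k.\qedhere
\]
\end{proof}

\begin{theorem}[Convergence]\label{t:conv}
Consider a run for which one of the following holds:
\begin{enumerate}
\item\label{c:slow} $\gamma_k/\tau_k\to0$;
\item\label{c:geom} $\gamma_k=q^k$ for some $q>1$, and $m<\mu(n,q)$;
\item\label{c:all} $m<\inf_{q>1}\mu(n,q)$, which is the case if $m<n(n-1)/2$.
\end{enumerate}
Then the run succeeds, and $\limsup_k\tau_k\big(\theta(x_k)-\inf\theta(U)\big)\leq m$.
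\end{theorem}
\begin{proof}
By Lemma~\ref{l:rate}, it is enough to prove success. Suppose that the run fails, and use the notation of Lemma~\ref{l:failing}. Call step $k$ \emph{long} if $E_k>\varepsilon$. As $H_k\geq0$ and $\tau_k\to+\infty$, Lemma~\ref{l:failing}\ref{i:short} shows that infinitely many steps are long.

\ref{c:slow}: By \eqref{e:descent} and Lemma~\ref{l:rate}, $E_k\leq(m+o(1))\gamma_k/\tau_{k-1}\to0$, a contradiction.

\ref{c:geom}: Put $y_k:=q^k\Delta_k$. Then $\limsup_ky_k\leq m(q-1)/q$ by Lemma~\ref{l:rate}, and $E_k\leq qy_{k-1}-y_k$ by \eqref{e:descent}. Hence
\[
\limsup_{K\to+\infty}\frac1K\sum_{k=1}^KE_k\leq\frac{m(q-1)^2}q.
\]
Lemma~\ref{l:failing}\ref{i:gamma} gives $W_{k-1}\geq\delta q^k-m\to+\infty$. Together with Lemma~\ref{l:failing}\ref{i:growth} and the concavity of the logarithm, this yields
\[
(n-1)\log q\leq\liminf_{K\to+\infty}\frac{n-1}K\log W_K\leq\log\Big(1+\frac{m(q-1)^2}q\Big).
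\]
This rearranges to $m\geq\mu(n,q)$, a contradiction.

\ref{c:all}: Since $q^j>j(q-1)$, \eqref{e:mu} gives $\mu(n,q)>n(n-1)/2$ for every $q>1$. Now let $\nu:=\inf_{q>1}\mu(n,q)/m>1$ and $q_k:=\Delta_{k-1}/\Delta_k$. For large $k$, \eqref{e:descent} and \eqref{e:rate} give $q_k>1$ and
\begin{equation}\label{e:qk}
E_k\leq m\Big(\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\Big)(\Delta_{k-1}-\Delta_k)=\frac{m(q_k-1)^2}{q_k}\leq\frac{q_k^{n-1}-1}\nu.
\end{equation}
At a long step, \eqref{e:descent} and Lemma~\ref{l:failing}\ref{i:gamma} imply
\begin{equation}\label{e:floor}
(W_{k-1}+m)\Delta_{k-1}\geq\delta\varepsilon.
\end{equation}
In particular, $W_{k-1}\to+\infty$ along the long steps. As $(x_k)$ is bounded, there is a constant $M$ with $W_k-m-m\log W_k\leq H_k\leq W_k+M$ for all $k$. Along the long steps, we deduce that $H_{k-1}/W_{k-1}\to1$ and, by Lemma~\ref{l:failing}\ref{i:growth} and \eqref{e:qk}, that
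\[
\frac{H_k\Delta_k}{H_{k-1}\Delta_{k-1}}\leq(1+o(1))\Big(\frac{1+E_k}{1+\nu E_k}\Big)^{1/(n-1)}\leq(1+o(1))\Big(\frac{1+\varepsilon}{1+\nu\varepsilon}\Big)^{1/(n-1)}.
\]
At the other steps, $H_k\Delta_k$ does not increase. Thus $H_k\Delta_k\to0$, which contradicts \eqref{e:floor}.
\end{proof}

\section{Counterexamples and the critical dimension}\label{s:fail}

In this section, $q>1$, $\lambda:=\log q$, and $\gamma_k=q^k$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants implicit in $O(\cdot)$ are also absolute. In particular, none of them depends on $n$ or $q$.

\subsection{Blocks and traps}

We prescribe the iterates first and recover the objective from them as a supremum of affine functions. This is the standard device behind Rockafellar's antiderivative \cite[Section~24]{Roc70}.

\begin{definition}
A \emph{block} is a sequence $(x_k,\theta_k)_{k\in\ZZ}$ of positive vectors $x_k$ of a common dimension and real \emph{values} $\theta_k$, such that $(x_k)_{k\geq0}$ and $(q^{-k}p_k)_{k\geq0}$ are bounded. Its \emph{slack} is
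\[
R(k,r):=q^k(\theta_{k+r}-\theta_k)-\scal{p_k}{x_{k+r}-x_k},\qquad k,r\in\ZZ.
\]
A block is a \emph{trap} if $\sup_{k\geq0}q^{-k}\scal{p_k}{\one}<0$, where $\one$ is the vector of ones. We \emph{join} blocks by concatenating their vectors and adding their values, so that their slacks add.
\end{definition}

\begin{lemma}[From blocks to failing runs]\label{l:interp}
Suppose that finitely many blocks, one of which is a trap, are joined into a block with nonnegative slack. Then its vectors $(x_k)_{k\geq0}$ form a failing run with $\gamma_k=q^k$ for some real-valued Lipschitz objective.
\end{lemma}
\begin{proof}
Put $g_k:=q^{-k}p_k$ and $\hat\theta(x):=\sup_{k\geq0}\{\theta_k+\scal{g_k}{x-x_k}\}$. As the slack is nonnegative, $\hat\theta(x_k)=\theta_k$ and $g_k\in\partial\hat\theta(x_k)$ for $k\geq0$. As $(g_k)_{k\geq0}$ is bounded, $\hat\theta$ is finite and Lipschitz.

Let $u$ be the indicator vector of the coordinates of the trap. There is $\delta>0$ with $\scal{g_k}{u}\leq-\delta$ for all $k\geq0$, so $\hat\theta(x+u)\leq\hat\theta(x)-\delta$ for all $x$. Let $\theta$ be $\hat\theta$ plus the distance to a ball containing all $x_k$ and $x_k+u$, $k\geq0$, with the distance multiplied by a constant larger than the Lipschitz constant of $\hat\theta$. Then $\theta$ is convex, Lipschitz, and coercive, and $g_k\in\partial\theta(x_k)$. By Lemma~\ref{l:step}, $(x_k)_{k\geq0}$ is a run. It fails because $\inf\theta(U)\leq\theta(x_k+u)\leq\theta(x_k)-\delta$ for all $k\geq0$.
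\end{proof}

\begin{lemma}[Two elementary blocks]\label{l:elem}
The following hold:
\begin{enumerate}
\item\label{b:swap} Let $z>q$, $a_1:=a(z/q)$, and $a_2:=a(1/(qz))$. Set $x_k:=q^{-k}(z,1)$ for even $k$, $x_k:=q^{-k}(1,z)$ for odd $k$, and $\theta_k:=(a_1+a_2)q^{-k}$. This block satisfies $q^{-k}\scal{p_k}{\one}=a_1/z+a_2$. Its slack is $0$ for even $r$ and $-\kappa q^{-r}$ for odd $r$, where $\kappa:=(z-1)(a_2-a_1/z)$. If $z=9q^{n-1}$, then it is a trap and $\kappa\leq18q^{n-2}$.
\item\label{b:geom} Let $1/q\leq\beta<1$. The one-dimensional block $x_k:=\beta^k$, $\theta_k:=\frac12a(\beta)q^{-k}$ has slack $\frac12a(\beta)(q^{-r}+1-2\beta^r)$, where $a(\beta)\geq\sqrt\beta-\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In \ref{b:swap}, $q^{-k}p_k$ equals $(a_1/z,a_2)$ for even $k$ and $(a_2,a_1/z)$ for odd $k$. In \ref{b:geom}, $p_k=a(\beta)\beta^{-k}$. The formulas follow by substitution.

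Let $z=9q^{n-1}$, so that $(qz)^{-\alpha}=9^{-\alpha}/q$. Then $a_2\leq1/q$ and $-a_1/z\leq1/q$, which gives $\kappa\leq2z/q=18q^{n-2}$. Moreover,
\[
q(a_1/z+a_2)=9^{-\alpha}(1+z^{2\alpha-1})-(1+1/z).
\]
This is negative because $z^{2\alpha-1}\leq(1-2\alpha)/z+2\alpha$ and $9^\alpha>1+2\alpha$.
\end{proof}

\begin{example}[The Fitzpatrick distance in dimension $32$]\label{ex:32}
Let $n=2$, $q=16$, and $z=64$. Then $a_1=-2$ and $a_2=31/1024$, so $a_1/z+a_2=-1/1024$ and $\kappa=3969/1024<3.9$. Join this trap to the block with $30$ coordinates equal to $4^{-k}$ and values $\frac{17}3\,16^{-k}$. With $y:=4^{-r}$, the total slack is at least
\[
\tfrac{17}3(y^2-1)-\tfrac{15}2(y-1)-3.9\,y^2.
\]
This convex quadratic is negative at $y=1$ and positive at $y=1/4$ and $y=4$. Hence it is positive for every $r\neq0$, while the slack vanishes for $r=0$. By Lemma~\ref{l:interp}, we have a failing run in $\RR^{32}$ with $\gamma_k=16^k$, and it converges to the origin.
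\end{example}

\subsection{A block with positive slack}

When $q$ is close to $1$, the block of Lemma~\ref{l:elem}\ref{b:geom} with $\beta=q^{-1/2}$ has slack of order only $\lambda^3$ at $r=\pm1$. This is too little to reach the dimension $\mu(n,q)$. We obtain more slack at short range from coordinates that take turns rising along a convex ramp and then fall back slowly.

Fix a mesh size $h\in\,]0,1]$ and put $N:=h/\lambda$. For $r\in\ZZ$, we write $s:=rh$, so that $q^r=\exp(s/N)$, and we define
\begin{equation}\label{e:Omega}
\Omega(r):=\begin{cases}h\min\{s^2,|s|\}&\text{if }|s|\leq N,\\ hN(1+q^{-r})&\text{if }|s|>N.\end{cases}
\end{equation}
Given positive vectors $(x_k)_{k\in\ZZ}$, set
\begin{gather*}
e_k:=\tfrac12\scal{p_k}{x_{k-1}-x_{k+1}},\qquad
\phi_k(r):=\scal{p_k}{x_{k+r}-x_k}+re_k,\\
\chi_k(j):=\scal{p_k}{x_{k+j+1}-2x_{k+j}+x_{k+j-1}}.
\end{gather*}
The second difference of $\phi_k$ is $\chi_k$, while $\phi_k(0)=0$ and $\phi_k(\pm1)=\chi_k(0)/2$. Therefore,
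\begin{equation}\label{e:taylor}
\phi_k(\pm r)=\frac r2\chi_k(0)+\sum_{j=1}^{r-1}(r-j)\chi_k(\pm j),\qquad r\geq1.
\end{equation}
The weights in \eqref{e:taylor} sum to $r^2/2$. Those with $0\leq j\leq1/h$ sum to at least $\frac r4\min\{r,1/h\}$.

\begin{lemma}[Choice of values]\label{l:values}
Suppose that $|e_k|\leq Bh^2$ and $|e_l-e_k|\leq Lh^2\min\{1,h|l-k|\}$ for all $k,l\in\ZZ$, and set $\theta_k:=\sum_{l>k}q^{-l}e_l$. Then
\begin{align*}
R(k,r)&\geq-\phi_k(r)-L\Omega(r)-2Bhs^2/N&&\text{if }|s|\leq N,\\
R(k,r)&\geq-\scal{p_k}{x_{k+r}-x_k}-B\Omega(r)&&\text{if }|s|>N.
\end{align*}
\end{lemma}
\begin{proof}
Up to sign, $R(k,r)+\phi_k(r)=q^k(\theta_{k+r}-\theta_k)+re_k$ is a sum of $|r|$ terms $q^{k-l}e_l-e_k$ with $|l-k|\leq|r|$. If $|s|\leq N$, then $|q^{k-l}-1|\leq2|s|/N$, so each term has modulus at most $Lh^2\min\{1,|s|\}+2Bh^2|s|/N$. This proves the first inequality. The second follows from $q^k|\theta_k|\leq Bh^2/(q-1)\leq BhN$.
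\end{proof}

The ramp is provided by the next lemma, which is proved in Appendix~\ref{s:app}. For a $2\pi N$-periodic function $G$, we write $\|G\|_1:=\int_0^{2\pi N}|G|$.

\begin{lemma}[A periodic ramp]\label{l:ramp}
There is an absolute constant $N_0\geq1$ such that, for every real $N\geq N_0$, there are smooth $2\pi N$-periodic functions $\zeta\colon\RR\to[1,4N]$ and $\Lambda\colon\RR\to[1,2N]$ with the following properties, where $w:=1/\zeta$ and $\psi:=\zeta'/\zeta$:
\begin{enumerate}
\item\label{r:side} $\zeta''\geq-3/N$ and $w'\leq3/N$.
\item\label{r:local} On $[-3,3]$, we have $\zeta\leq C$, $\zeta'\geq c$, and $\zeta''\geq c$.
\item\label{r:psi} $|\Lambda'|\leq C$ and $|\psi|+|\psi'|+|\psi''|\leq C/\Lambda$.
\item\label{r:L1} Each of $\|\Lambda^{-2}\|_1$, $\|\zeta''\|_1$, $\|\zeta'''\|_1$, $\|w'\|_1$, and $\|w''\|_1$ is at most $C$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Positive slack]\label{p:slack}
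If $N\geq N_0$, then there is a block of dimension at most $CN^2$ with $R(k,r)\geq\Omega(r)$ for all $k,r\in\ZZ$.
\end{proposition}
\begin{proof}
Let $K$ be a positive integer, to be chosen in Step~3. The constants in Steps~1 and~2 do not depend on it. Put $J:=\lceil2\pi NK\rceil$ and $d:=2\pi N/J\in[1/(2K),1/K]$, and consider
\[
x_{k,i}:=\zeta(kh+id),\qquad i=1,\dots,J.
\]
For a smooth $2\pi N$-periodic function $G$, comparing each sample with the mean over an interval of length $d$ gives
\begin{equation}\label{e:sample}
\sum_{i=1}^J|G(\sigma+id)|\leq2K\|G\|_1+\|G'\|_1\qquad\text{for all }\sigma\in\RR.
\end{equation}
Define
\[
t(\sigma):=\frac{\zeta(\sigma)}{\zeta(\sigma-h)},\qquad
P(\sigma):=\frac{b(t(\sigma))}{\zeta(\sigma-h)},\qquad
Z(\sigma):=\zeta(\sigma+h)-2\zeta(\sigma)+\zeta(\sigma-h).
\]
With $\sigma_i:=kh+id$, we have $p_{k,i}=P(\sigma_i)$ and $\chi_k(j)=\sum_iP(\sigma_i)Z(\sigma_i+jh)$.

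\emph{Step 1: estimating $\phi_k$.}
Since $b(t)$ lies between $0$ and $1/t-1$, the number $P(\sigma)$ lies between $0$ and $w(\sigma)-w(\sigma-h)$. The latter is $h$ times an average of translates of $w'$, and $Z$ is $h^2$ times an average of translates of $\zeta''$. Lemma~\ref{l:ramp}\ref{r:side}, \ref{r:L1} and \eqref{e:sample} therefore give
\begin{equation}\label{e:PZ}
P\leq\frac{3h}N,\qquad Z\geq-\frac{3h^2}N,\qquad\sum_i|P(\sigma+id)|\leq CKh,\qquad\sum_i|Z(\sigma+id)|\leq CKh^2.
\end{equation}
A positive product $PZ$ is at most $(3h/N)|Z|+(3h^2/N)|P|$. So the positive terms of $\chi_k(j)$ sum to at most $CKh^3/N$.

On the other hand, at least $K$ of the points $\sigma_i$ lie in $[0,1]$ modulo $2\pi N$. For these, Lemma~\ref{l:ramp}\ref{r:local} gives $t(\sigma_i)\geq1+ch$. Since $b(t)\leq t^{-1/2}-1$ for $t\geq1$, it follows that $P(\sigma_i)\leq-ch$. If $|jh|\leq1$, then also $Z(\sigma_i+jh)\geq ch^2$. Thus $\chi_k(j)\leq CKh^3/N$ for all $j$, and $\chi_k(j)\leq CKh^3/N-cKh^3$ when $|jh|\leq1$. By \eqref{e:taylor},
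\begin{equation}\label{e:phi}
\phi_k(r)\leq-cK\Omega(r)+CKhs^2/N\qquad\text{if }|s|\leq N.
\end{equation}

\emph{Step 2: estimating $e_k$.}
We have $e_k=\overline G(kh)$, where
\[
\overline G(\sigma):=\sum_{i=1}^JG(\sigma+id),\qquad
G(\sigma):=\tfrac12\,a(t(\sigma))\Big(\frac1{t(\sigma)}-t(\sigma+h)\Big).
\]
As $\Lambda\geq1$ and $|\Lambda'|\leq C$, the values of $\Lambda$ at points at most $1$ apart are comparable. By Lemma~\ref{l:ramp}\ref{r:psi}, the function $\log t(\sigma)=\int_{\sigma-h}^\sigma\psi$ and its first two derivatives are $O(h/\Lambda(\sigma))$. The same then holds for each of the two nonconstant factors of $G$. Hence $G$, $G'$, and $G''$ are $O(h^2/\Lambda^2)$, and their norms $\|\cdot\|_1$ are $O(h^2)$.

By \eqref{e:sample}, $|\overline G|\leq CKh^2$. Furthermore, $\overline G$ has period $d\leq1$, so $\overline G'$ vanishes somewhere in each period and
\[
|\overline G'|\leq\int_0^d|\overline G''|\leq\|G''\|_1\leq Ch^2.
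\]
Thus Lemma~\ref{l:values} applies with $B=CK$ and with $L=C$, which is independent of $K$.

\emph{Step 3: completing the block.}
Take the values from Lemma~\ref{l:values}. By \eqref{e:PZ} and $\zeta\leq4N$, we have $|\scal{p_k}{x_{k+r}-x_k}|\leq CKhN$. Together with \eqref{e:phi}, this yields
\[
R(k,r)\geq\begin{cases}(cK-C)\Omega(r)-CKhs^2/N&\text{if }|s|\leq N,\\-CK\Omega(r)&\text{if }|s|>N.\end{cases}
\]
Fix an absolute constant $K$ with $cK-C\geq1$. Then $J=O(N)$.

Finally, consider the block of Lemma~\ref{l:elem}\ref{b:geom} with $\beta=q^{-1/2}$. Its slack is $\frac12a(\beta)(1-\exp(-s/(2N)))^2$, and $a(\beta)\geq c\lambda=ch/N$ because $\lambda\leq1$. This slack is at least $chs^2/N^3$ if $|s|\leq N$, and at least $c\Omega(r)/N^2$ if $|s|>N$. Joining $O(N^2)$ copies of it to the $J$ coordinates above completes the proof.
\end{proof}

When $n\lambda$ is small, we also need a trap that oscillates slowly and so consumes less slack.

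\begin{lemma}[A slow trap]\label{l:slow}
Suppose that $n\lambda\leq1/100$, and let $h:=10\sqrt{n\lambda}$. Then there is a four-dimensional trap with $R(k,r)\geq-C\Omega(r)$ for all $k,r\in\ZZ$.
\end{lemma}
\begin{proof}
Note that $h\leq1$ and $N=10\sqrt{n/\lambda}\geq1$. For $i=1,\dots,4$, put
\[
\omega_i(\sigma):=2+\cos(\sigma+i\pi/2)\quad\text{and}\quad x_{k,i}:=q^{-k}/\omega_i(kh).
\]
Fix $k$, and write $A_i:=\omega_i(kh)$ and $B_i:=\omega_i(kh-h)$. These numbers lie in $[1,3]$ and satisfy $\sum_iA_i=\sum_iB_i=8$ and $\sum_i(A_i-B_i)^2=8\sin^2(h/2)\geq h^2$. The weighted arithmetic--geometric mean inequality gives
\[
A_i^{1-\alpha}B_i^\alpha\leq(1-2\alpha)A_i+2\alpha\sqrt{A_iB_i}\leq(1-\alpha)A_i+\alpha B_i-\frac\alpha{12}(A_i-B_i)^2.
\]
Since $\alpha h^2/12\geq8\lambda$, the formula in Remark~\ref{r:mechanism} yields
\[
q^{1-k}\scal{p_k}{\one}=q^{1-\alpha}\sum_iA_i^{1-\alpha}B_i^\alpha-8\leq8\big((1-\lambda)\exp(\lambda)-1\big)<0.
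\]
The sequences $(x_k)_{k\geq0}$ and $(q^{-k}p_k)_{k\geq0}$ are bounded, so we have a trap for any choice of values.

Next, $\log x_{k,i}$ is the value at $\sigma=kh$ of $-\sigma/N-\log\omega_i(\sigma)$, whose first two derivatives are $O(1)$. Hence $t_k-\one=O(h)$, $a(t_k)=O(h)$, and $t_{k+1}-t_k=O(h^2)$. It follows that $e_k=\frac12\scal{a(t_k)}{1/t_k-t_{k+1}}=O(h^2)$ and $e_{k+1}-e_k=O(h^3)$. So we may take the values from Lemma~\ref{l:values}, with $B=L=C$.

As $x_{k+r}/x_k\leq3q^{-r}\one$, we have $\scal{p_k}{x_{k+r}-x_k}=O(h(1+q^{-r}))$ for all $r$. This settles the case $|s|>N$, and it gives $\phi_k(r)=O(h+h|s|)$ when $|s|\leq N$. Furthermore,
\[
\frac{x_{l+1}-2x_l+x_{l-1}}{x_l}=t_{l+1}-t_l+\frac{(t_l-\one)^2}{t_l}=O(h^2),
\]
so $\chi_k(j)=O(h^3)$ for $|jh|\leq N$. By \eqref{e:taylor}, $\phi_k(r)=O(hs^2)$ when $|s|\leq N$. In this range we conclude that $\phi_k(r)=O(\Omega(r))$. Since also $hs^2/N\leq\Omega(r)$ there, Lemma~\ref{l:values} gives the result.
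\end{proof}

\subsection{The critical dimension}

\begin{theorem}[Failure]\label{t:fail}
There is an absolute constant $C_0$ with the following property. For every integer $n\geq2$, every $q>1$, and every $m\geq C_0\,\mu(n,q)$, there is a failing run in $\RR^m$ with $\gamma_k=q^k$ and a real-valued Lipschitz objective.
\end{theorem}
\begin{proof}
A constant coordinate with zero values is a block with zero slack, so the dimension can always be increased. By Lemma~\ref{l:interp}, it suffices to join a trap to other blocks so that the slack is nonnegative for $r\neq0$ and the dimension is $O(\mu(n,q))$. Note from \eqref{e:mu} that $\mu(n,q)\geq q^{n-2}\geq1$.

\emph{Case 1: $\lambda\geq N_0^{-2}$.}
Use Lemma~\ref{l:elem}\ref{b:geom} with $\beta:=\max\{q^{-1/2},1/4\}$, and let $r\neq0$. If $q\leq16$, then
\[
q^{-r}+1-2\beta^r=q^{-r}(\beta^{-r}-1)^2\geq(1-\beta)^2q^{-r}.
\]
If $q>16$, then $q^{-r}+1-2\beta^r\geq q^{-r}/2$. As $\beta$ is bounded away from $0$ and $1$ by absolute constants, this block has slack at least $cq^{-r}$. Thus $O(q^{n-2})$ copies compensate for the trap of Lemma~\ref{l:elem}\ref{b:swap}.

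\emph{Case 2: $\lambda<N_0^{-2}$ and $n\lambda>1/100$.}
Take $h=1$, so that $N=1/\lambda\geq N_0$. By \eqref{e:Omega}, $\Omega(r)\geq q^{-r}/3$ for $r\neq0$. Hence $\lceil54q^{n-2}\rceil$ copies of the block of Proposition~\ref{p:slack} compensate for the same trap. The dimension is $O(q^{n-2}/\lambda^2)$. This is $O(\mu(n,q))$, because $q-1\leq2\lambda$ and because $(n-1)\lambda>1/200$ implies $q^n-q\geq cq^n$.

\emph{Case 3: $\lambda<N_0^{-2}$ and $n\lambda\leq1/100$.}
Take $h=10\sqrt{n\lambda}$, so that $N=10\sqrt{n/\lambda}\geq N_0$. A bounded number of copies of the block of Proposition~\ref{p:slack} compensate for the trap of Lemma~\ref{l:slow}. The dimension is $O(N^2)=O(n/\lambda)$, while $\mu(n,q)\geq(n-1)/(q-1)\geq n/(4\lambda)$.
\end{proof}

\begin{corollary}[Critical dimension]\label{c:critical}
Let $m(n,q)$ be the least dimension of a failing run with $\gamma_k=q^k$, and let $m(n)$ be the least dimension of any failing run. Then, for all $n\geq2$ and $q>1$,
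\[
\frac{q^n-q}{(q-1)^2}\leq m(n,q)\leq C\,\frac{q^n-q}{(q-1)^2}
\qquad\text{and}\qquad
\frac{n(n-1)}2\leq m(n)\leq Cn^2.
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{t:conv} and~\ref{t:fail}, noting that $\mu(n,1+1/n)<2n^2$.
\end{proof}

\begin{remark}
For the usual Fitzpatrick distance, $\mu(2,q)=q/(q-1)$. In dimension $m\geq2$, every growth ratio $q<1+1/(m-1)$ is therefore safe. Once $m\geq2C_0$, no ratio $q\geq1+2C_0/m$ is safe. If instead the parameter is doubled at each step, then $\mu(n,2)=2^n-2$, so the least safe order is $\log_2m+O(1)$. Finally, $\gamma_k/\tau_k\to1-1/q$ for $\gamma_k=q^k$. Thus, in Theorem~\ref{t:conv}\ref{c:slow}, the limit $0$ cannot be replaced by a positive bound independent of the dimension.
\end{remark}

\section{Failure on linear programs}\label{s:LP}

For a linear objective on an affine subspace, the slack must vanish identically. We arrange this by a separation argument.

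\begin{theorem}[A non-optimal vertex]\label{t:LP}
For every $n\geq2$, there exist $m$, $q>1$, $g\in\RR^m$, and an affine subspace $\mathcal A\subseteq\RR^m$ such that the function $\theta$ equal to $\scal{g}{\cdot}$ on $\mathcal A\cap\RR^m_+$, and to $+\infty$ elsewhere, is an objective with the following property. Some run with $\gamma_k=q^k$ converges to a vertex of $\mathcal A\cap\RR^m_+$ that does not minimize $\theta$.
\end{theorem}
\begin{proof}
Write $\rho:=1/q$. A \emph{profile} is a positive vector $\xi=(\xi_0,\dots,\xi_n)$, with indices read modulo $n+1$. Set
\[
\Psi_\xi(r):=\sum_{i=0}^na\Big(\frac{\rho\xi_i}{\xi_{i-1}}\Big)\frac{\xi_{i+r}}{\xi_i}
\quad\text{and}\quad
V(\xi):=\big(\Psi_\xi(r)-\Psi_\xi(0)\big)_{r=1}^n\in\RR^n.
\]

\emph{Step 1: choosing $\rho$.}
Fix $M>(n+1)^n$, and let $\xi^*_i:=M^{-i}$ for $0\leq i\leq n$. As $\rho\downarrow0$,
\[
\rho^{-\alpha}\Psi_{\xi^*}(r)\to\sum_{i=0}^n\Big(\frac{\xi^*_i}{\xi^*_{i-1}}\Big)^\alpha\frac{\xi^*_{i+r}}{\xi^*_i}.
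\]
For $r=-1$, the limit is at most $(n+1)M^{1-\alpha}<M$. For $r=0$, the term $i=0$ equals $M$. For $r=-j$ with $2\leq j\leq n$, the term $i=n$ equals $M^{j-\alpha}>M$. Since $-1\equiv n$, we can fix $\rho<1$, with $\rho^\alpha$ rational, so small that
\begin{equation}\label{e:star}
V_n(\xi^*)<0\quad\text{and}\quad V_n(\xi^*)<V_r(\xi^*)\quad\text{for }1\leq r<n.
\end{equation}

\emph{Step 2: the vectors $V(\xi)$ lie in no half-space through the origin.}
Suppose that $\ell\in\RR^n$ satisfies $\scal{\ell}{V(\xi)}\geq0$ for all profiles $\xi$. Let $\xi_0\downarrow0$ with the other entries fixed. In $\xi_0\Psi_\xi(r)$, the term $i=0$ is of order at most $\xi_0^\alpha$, and only the term $i=1$ can survive in the limit. Thus $\xi_0V_r(\xi)\to\rho(\xi_1-\xi_{r+1})$ for $r<n$, and $\xi_0V_n(\xi)\to\rho\xi_1$. As $\xi_1,\dots,\xi_n>0$ are arbitrary, we obtain $\sum_r\ell_r\geq0$ and $\ell_r\leq0$ for $r<n$. Now
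\[
0\leq\scal{\ell}{V(\xi^*)}=\sum_{r<n}\ell_r\big(V_r(\xi^*)-V_n(\xi^*)\big)+\Big(\sum_r\ell_r\Big)V_n(\xi^*),
\]
and \eqref{e:star} forces $\ell=0$.

\emph{Step 3: exact cancellation.}
Call a profile \emph{rational} if its entries are $n$th powers of rationals. Such profiles are dense, and $V$ is rational on them. By Step~2 and continuity, their images under $V$ generate $\RR^n$ as a convex cone. Choose a rational profile $\xi^1$ with
\[
-\delta:=\sum_{i=0}^n\frac{a(\rho\xi^1_i/\xi^1_{i-1})}{\xi^1_i}<0.
\]
This is possible because the sum is asymptotic to $-\rho/\xi^1_0$ as $\xi^1_0\downarrow0$. By Carath\'eodory's theorem, $-V(\xi^1)$ is a nonnegative combination of linearly independent images of rational profiles, and the coefficients are then rational. Clearing denominators gives profiles $\xi^1,\dots,\xi^J$, with repetitions allowed, such that $\sum_jV(\xi^j)=0$. In other words, $\sum_j\Psi_{\xi^j}(r)$ is a constant $\Psi$, independent of $r$.

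\emph{Step 4: the linear program.}
Let $z_k:=(\xi^j_{k+i})_{0\leq i\leq n,\,1\leq j\leq J}$, $x_k:=\rho^kz_k$, and $g_k:=\rho^kp_k$. Let $u$ be the indicator vector of the coordinates with $j=1$. For all $k,l$, we have
\[
\scal{g_k}{z_l}=\Psi\quad\text{and}\quad\scal{g_k}{u}=-\delta.
\]
Here $\Psi>0$, since $(q-1)\Psi=E_k>0$ by \eqref{e:Elower}. Let $L$ be the span of the vectors $z_l$. These vectors all have the same coordinate sum, so $\scal{g_k}{x}=\kappa\scal{\one}{x}$ on $L$, where $\kappa:=\Psi/\|z_0\|_1>0$. In particular, $u\notin L$.

Add one more coordinate, so that $m=(n+1)J+1$, and define
\[
\mathcal A:=\{(x+\sigma u,\,1-\sigma):x\in L,\ \sigma\in\RR\}\quad\text{and}\quad g:=(g_0,0).
\]
For $(x',x'')\in\mathcal A$ and every $k$,
\[
\scal{g_k}{x'}=\kappa\scal{\one}{x'}+\big(\kappa(n+1)+\delta\big)(x''-1).
\]
The right-hand side does not depend on $k$ and is coercive on $\RR^m_+$. So $\theta$ is an objective, and $(g_k,0)\in\partial\theta(x_k,1)$. By Lemma~\ref{l:step}, $(x_k,1)_{k\geq0}$ is a run with $\gamma_k=q^k$, and it converges to $(0,1)$. As $u\notin L$, this limit is the only feasible point with $x'=0$, so it is a vertex. Its value is $0$, whereas the feasible point $(u,0)$ has value $-\delta$.
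\end{proof}

\section{Conclusion}\label{s:concl}

For the logarithmic barrier, the Fitzpatrick distances of all orders share the fixed-centre property \eqref{e:BDL} with the Bregman distance. They also give convergent descent methods for coercive convex objectives when $\tau_k\to+\infty$ and $\gamma_k/\tau_k\to0$, which covers constant and polynomially growing parameters. What they lose is the freedom to increase the parameters geometrically in every dimension, and Corollary~\ref{c:critical} measures that loss up to an absolute constant.

We have not optimized this constant, and two further questions remain open. Is the critical dimension for linear programs of the same order as for general convex objectives? What replaces $\mu(n,q)$ for other self-concordant barriers?

\appendix
\section{Appendix: Closed form and estimates for the ramp}\label{s:app}

\begin{proof}[Proof of Lemma~\ref{l:ramp}]
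For $N\geq1$, define
\[
y(\sigma):=N\sin\frac\sigma N,\qquad A(\sigma):=1+N\Big(1-\cos\frac\sigma N\Big),\qquad
\Lambda:=\sqrt{y^2+A},\qquad\zeta:=1+y+\Lambda.
\]
Then $|y|<\Lambda$ and $1\leq\Lambda\leq N+1\leq2N$, so $1<\zeta\leq4N$. Differentiation gives $A'=y/N$ and
\begin{equation}\label{e:zeta}
\zeta'=\frac{y'(\zeta-1)+A'/2}\Lambda,\qquad\psi=\frac{y'+(A'/2-y')w}\Lambda.
\end{equation}

\ref{r:side}: The function $\Lambda$ is the Euclidean norm of the curve
\[
Y(\sigma):=\big(N\sin(\sigma/N),\ \sqrt{2N}\sin(\sigma/(2N)),\ 1\big).
\]
Hence $\Lambda''\geq-\|Y''\|\geq-2/N$. Since $y''\geq-1/N$, we get $\zeta''\geq-3/N$. Next, by \eqref{e:zeta},
\[
w'=-\frac{y'(\zeta-1)}{\Lambda\zeta^2}-\frac y{2N\Lambda\zeta^2}.
\]
The second term is at most $1/(2N)$. The first is positive only where $y'<0$. There $A\geq N$, so $\zeta-1=A/(\Lambda-y)\geq N/(2\Lambda)$, and the first term is at most $1/(\Lambda(\zeta-1))\leq2/N$.

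\ref{r:local}: As $N\to+\infty$, the function $\zeta$ converges in $C^2([-3,3])$ to $1+\sigma+\sqrt{1+\sigma^2}$, whose first two derivatives are positive. This determines $N_0$.

\ref{r:psi}: For $j=1,2,3$, we have $|y^{(j)}|,|A^{(j)}|\leq N^{1-j}=O(\Lambda^{1-j})$. Since $|y|\leq\Lambda$ and $\Lambda\geq1$, it follows that $(\Lambda^2)^{(j)}=O(\Lambda^{2-j})$. The chain rule then gives
\[
\Lambda^{(j)}=O(\Lambda^{1-j})\quad\text{and}\quad(1/\Lambda)^{(j)}=O(\Lambda^{-1-j}).
\]
Using \eqref{e:zeta} and $0<w<1$, we obtain in turn
\begin{gather*}
\psi=O(\Lambda^{-1}),\qquad w'=-\psi w=O(\Lambda^{-1}),\qquad\psi'=O(\Lambda^{-2}),\\
w''=(\psi^2-\psi')w=O(\Lambda^{-2}),\qquad\psi''=O(\Lambda^{-3}).
\end{gather*}

\ref{r:L1}: We have $\Lambda^2\geq1+y^2$, and $y(\sigma)\geq2\sigma/\pi$ on $[0,\pi N/2]$. By symmetry of $|y|$,
\[
\|\Lambda^{-2}\|_1\leq4\int_0^{+\infty}\frac{d\sigma}{1+(2\sigma/\pi)^2}=\pi^2.
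\]
This also bounds $\|w''\|_1$ and $\|\zeta'''\|_1$, because $w''$ and $\zeta'''=y'''+\Lambda'''$ are $O(\Lambda^{-2})$. Finally, $\zeta''$ and $w'$ have mean zero over a period, so the one-sided bounds in \ref{r:side} give $\|\zeta''\|_1,\|w'\|_1\leq12\pi$.
\end{proof}

\end{document}
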